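\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\trans}{^\top}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}_2}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bP}{\boldsymbol{\Phi}}
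\newcommand{\bO}{\boldsymbol{\Omega}}
\newcommand{\bG}{\boldsymbol{\Gamma}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\df}{\operatorname{df}}
\newcommand{\tr}{\operatorname{tr}}

\title{Convexity Preservation and the Degrees of Freedom\\ of a Cubic Smoothing Spline}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how flexible a cubic smoothing spline can be if it is to turn all convex data into convex curves. For $n\ge4$ distinct, equally weighted knots, we show that convexity is preserved exactly when the smoothing parameter is at least the spectral radius of an explicit nonnegative matrix. The spline then never has more inflections than the data. Our main result is that the supremum of the degrees of freedom of such a smoother, over all placements of the knots, is
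\[
\frac{4}{15\sqrt5}\,\log n+O(1).
\]
This growth is attained by knots with density proportional to $(1+|x|)^{-4}$. For equally spaced knots, the threshold is asymptotically four times the largest eigenvalue of the projected kernel matrix that has an odd eigenvector, and the degrees of freedom at the threshold tend to $2.9648\ldots$, fewer than those of a parabola.
\end{abstract}

\noindent\textbf{Keywords:} Totally nonnegative matrices; Demmler--Reinsch basis; Shape preservation; Degrees of freedom; Spline smoothing

\section{Introduction}

The eigenfunctions of a Sturm--Liouville operator are ordered by their numbers of zeros, and the resolvent damps each of them more strongly than the one before. Below the spectrum, the resolvent also has a stronger property: it does not increase the number of sign changes of any function \cite{GK02}. The cubic smoothing spline shares the first two features. It is diagonal in the Demmler--Reinsch basis, whose members are ordered by sign changes \cite{DR75}. For equally spaced knots, Huang, Lin, Tzeng and Yuan \cite{HLTY26} carried the analogy further by proving that the basis functions alternate in parity and have the Sturm--Liouville number of simple zeros.

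It is therefore natural to ask whether the smoothing spline has the stronger property too. Since it reproduces straight lines, we count inflections, and the first question is whether convex data give a convex fit. This is true for heavy smoothing and false for light smoothing. In this article, we locate the transition for arbitrary knots and determine how much flexibility can be left when it occurs.

We start with the notation. Throughout, $n\ge4$ and $x_1<\cdots<x_n$. The \emph{smoothing spline} for data $\by\in\mathbb R^n$ and parameter $\rho>0$ is the minimizer $f$ of
\[
\sum_{i=1}^n\bigl(y_i-f(x_i)\bigr)^2+\rho\int_{\mathbb R} f''(x)^2\,dx .
\]
The data are \emph{convex} if their piecewise linear interpolant is convex. We say that $\rho$ \emph{preserves convexity} if $f$ is convex for all convex data.

\begin{definition}
Let
\[
\bO=\bQ\bP\bQ,\quad
\bP=\Bigl[\tfrac1{12}|x_i-x_j|^3\Bigr],\quad
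\bQ=\bI-\bX(\bX\trans\bX)^{-1}\bX\trans,\quad
\bX=\begin{bmatrix}1&\cdots&1\\x_1&\cdots&x_n\end{bmatrix}\trans,
\]
and let $\lambda_1\ge\cdots\ge\lambda_{n-2}$ be the positive eigenvalues of $\bO$. The \emph{degrees of freedom} are
\[
\df(\rho)=2+\sum_{k=1}^{n-2}\frac{\lambda_k}{\lambda_k+\rho}.
\]
\end{definition}

For $x_i=i$, the matrix $\bO$ is that of \cite{HLTY26} divided by $12$. Its pseudoinverse is the roughness-penalty matrix, so $\df(\rho)$ is the trace of the map from data to fitted values. This is the usual measure of the flexibility of a smoother \cite{GS94}, and it decreases from $n$ to $2$ as $\rho$ increases.

We first show (Theorem~\ref{thm:threshold}) that the parameters preserving convexity form a half-line $[\rho_*,\infty)$, and that they are also the parameters for which smoothing never adds inflections. The main result (Theorem~\ref{thm:main}) is that
\[
\frac{4}{15\sqrt5}\log n-5\ \le\ \sup_{x_1<\cdots<x_n}\df(\rho_*)\ \le\ \frac{4}{15\sqrt5}\log n+50 .
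\]
No such bound holds for linear smoothers in general: piecewise linear interpolation preserves convexity with $n$ degrees of freedom. For equally spaced knots, we prove that $\rho_*/\lambda_2\to4$ and find the limit of $\df(\rho_*)$ in closed form (Theorem~\ref{thm:equal}).

In spline smoothing, convexity is usually imposed as a constraint, which makes the fit nonlinear in the data \cite{EA88,MT99}. The earlier work closest to ours concerns differential equations. The Green function of $u''''+cu$ on $[0,1]$, with clamped ends and $c\ge0$, is known to be nonnegative exactly for $c\le950.88\ldots$, and thresholds of this kind are eigenvalues of a problem in which one boundary condition is moved to the other end \cite{Sch80,KS02,CS16}. Theorem~\ref{thm:threshold} is a spline counterpart of those results, and the same constant reappears in Theorem~\ref{thm:equal}. The borderline role of the coefficient $x^{-4}$ in fourth-order oscillation theory is also classical \cite{LN58}. These results concern a single eigenvalue, whereas the degrees of freedom involve the whole spectrum of a second, self-adjoint problem. We know of no earlier bound on the degrees of freedom of a convexity-preserving smoothing spline.

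\section{Preliminaries}

This section collects the facts on nonnegative matrices and traces that we need, followed by two lemmas. Inequalities between vectors or matrices are entrywise, $r(\cdot)$ is the spectral radius, and $\be_j$ is a coordinate vector. We write $\bR$ for the diagonal matrix with entries $(-1)^i$, and $S^-(\bv)$ for the number of sign changes of $\bv$ after its zero entries are discarded. A matrix is \emph{totally nonnegative} if all its minors are nonnegative.

\begin{proposition}[\cite{GK02,FJ11}]\label{prop:tn}
Nonnegative bidiagonal matrices are totally nonnegative, and so are products of totally nonnegative matrices. For invertible $\bA$, the matrix $\bA^{-1}$ is totally nonnegative if and only if $\bR\bA\bR$ is. If $\bA$ is totally nonnegative, then $S^-(\bA\bv)\le S^-(\bv)$ for all $\bv$.
\end{proposition}

\begin{proposition}[Chapter 8 of \cite{HJ13}]\label{prop:pf}
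Let $\bB\ge0$ be square. If $\bv>0$ and $\bB\bv\le t\bv$, then $r(\bB)\le t$, and $r(\bB)<t$ if $\bB\bv<t\bv$. If $t>r(\bB)$, then $(t\bI-\bB)^{-1}\ge t^{-1}\bI$. Principal submatrices of $\bB$ have spectral radius at most $r(\bB)$. If $\bB>0$, then $r(\bB)$ has positive left and right eigenvectors.
\end{proposition}

For a positive semidefinite matrix or trace-class operator $A$ with eigenvalues $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$, put
\[
\tau(A)=\sum_j\frac{\lambda_j(A)}{1+\lambda_j(A)} .
\]
Thus $\df(\rho)=2+\tau(\bO/\rho)$. Lidskii's inequality and the min--max principle give the following, where $\|\cdot\|_1$ is the trace norm.

\begin{proposition}[see \cite{Sim05}]\label{prop:trace}
Let $A$ and $B$ be positive semidefinite and of trace class.
\begin{enumerate}
\item $|\tau(A)-\tau(B)|\le\sum_j|\lambda_j(A)-\lambda_j(B)|\le\|A-B\|_1$.
\item If $P$ is an orthogonal projection of codimension $d$, then $\lambda_{j+d}(A)\le\lambda_j(PAP)\le\lambda_j(A)$. Hence $\tau(A)-d\le\tau(PAP)\le\tau(A)$.
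\end{enumerate}
\end{proposition}

For the pentadiagonal matrices of spline smoothing, one column of the inverse controls all its minors.

\begin{lemma}\label{lem:penta}
Let $\bA$ be symmetric positive definite of order $m\ge2$, with $a_{ij}=0$ for $|i-j|>2$ and $a_{ij}>0$ for $|i-j|=2$. Let $\bz=\bA^{-1}\be_m$.
\begin{enumerate}
\item If $\bz\ge0$, then $z_2,\ldots,z_m>0$.
\item If $\bz>0$, then $\bA^{-1}$ is totally nonnegative.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\bA=\bU\trans\boldsymbol\Lambda\bU$ with $\bU$ unit upper triangular and $\boldsymbol\Lambda$ positive diagonal. Then $u_{ij}=0$ for $j>i+2$ and $u_{i,i+2}=a_{i,i+2}/\Lambda_{ii}>0$. Also $\bU\bz=z_m\be_m$ with $z_m=1/\Lambda_{mm}>0$.

If $\bz\ge0$ and $z_i=0$ with $2\le i<m$, then row $i-1$ reads $z_{i-1}+u_{i-1,i+1}z_{i+1}=0$, so $z_{i+1}=0$. Repeating this gives $z_m=0$, a contradiction.

Now let $\bz>0$. Let $\bB_1$ and $\bB_2$ be unit upper bidiagonal, with
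\[
(\bB_2)_{i,i+1}=-\frac{z_i}{z_{i+1}},\qquad
(\bB_1)_{i,i+1}=-\frac{u_{i,i+2}\,z_{i+2}}{z_{i+1}}\quad(i\le m-2),\qquad(\bB_1)_{m-1,m}=0 .
\]
The matrices $\bB_1\bB_2$ and $\bU$ agree off the first superdiagonal, and both send $\bz$ to $z_m\be_m$. Hence they are equal. Since $\bR\bB_j\bR\ge0$, Proposition~\ref{prop:tn} shows that $\bR\bA\bR$ and $\bA^{-1}$ are totally nonnegative.
\end{proof}

The degrees of freedom will be estimated through the following operators.

\begin{definition}
For $s\ge0$, let $k_s\in L^2(0,\infty)$ be the function $k_s(t)=(s-t)_+$, so that
\[
G(s,z):=\langle k_s,k_z\rangle=\tfrac16s^2(3z-s)\qquad(s\le z).
\]
For a finite measure $\mu$ on $(0,\infty)$ with bounded support, let $\cA_\mu=\int k_s\otimes k_s\,d\mu(s)$.
\end{definition}

If $\mu=\sum_jw_j\delta_{s_j}$, the nonzero eigenvalues of $\cA_\mu$ are those of $[\sqrt{w_iw_j}\,G(s_i,s_j)]$. The measure $s^{-4}ds$ will be our model. To describe it, define $(\cK g)(s)=s^{-2}\langle k_s,g\rangle$ on $L^2(0,\infty)$, and put
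\[
\sigma(\xi)=\frac1{(\xi^2+\frac14)(\xi^2+\frac94)},\qquad
\cI[h]=\frac1{2\pi}\int_{\mathbb R}h(\sigma(\xi))\,d\xi,\qquad
\gamma=\frac2{5\sqrt5}.
\]

\begin{lemma}\label{lem:mellin}
The operator $\cY=\cK^*\cK=\cK\cK^*$ has spectrum $[0,16/9]$. Let $h$ be continuous on this interval.
\begin{enumerate}
\item $\langle k_s,h(\cY)k_s\rangle=s^3\,\cI[xh(x)]$.
\item If $0\le h(x)\le x$ and $\Pi$ is the projection onto $L^2(a,b)$, where $0<a\le b$, then $\tr\bigl(\Pi h(\cY)\Pi\bigr)=\cI[h]\log(b/a)$.
\item $\cI\bigl[\frac{x}{1+x}\bigr]=\gamma$,\quad $\cI\bigl[\frac{x}{(1+x)^2}\bigr]=\frac35\gamma$,\quad and\quad $\cI[\log(1+x)]=\sqrt5-2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The unitary map $g\mapsto e^{t/2}g(e^t)$ onto $L^2(\mathbb R)$ turns $\cK$ into convolution with $\eta(t)=(e^{-t/2}-e^{-3t/2})\mathbf 1_{t>0}$, and $k_s$ into $s^{3/2}\eta(\log s-t)$. Since $|\widehat\eta|^2=\sigma$, the operator $\cY$ becomes the Fourier multiplier $\sigma$, and (1) is Plancherel's formula. The trace in (2) is the squared Hilbert--Schmidt norm of $\Pi h(\cY)^{1/2}$, which is computed in the same way. For (3), use $\sigma/(1+\sigma)=(\xi^2+\frac54)^{-2}$ and, for $c,d>0$,
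\[
\int_{\mathbb R}\frac{d\xi}{(\xi^2+c^2)^2}=\frac{\pi}{2c^3},\quad
\int_{\mathbb R}\frac{d\xi}{(\xi^2+c^2)^4}=\frac{5\pi}{16c^7},\quad
\int_{\mathbb R}\log\frac{\xi^2+c^2}{\xi^2+d^2}\,d\xi=2\pi(c-d).\qedhere
\]
\end{proof}

\section{Convexity and Inflections of the Smoothing Spline}

We use the matrices $\bD$, $\bM$ and $\bT$ of \cite{HLTY26}, adapted to arbitrary knots.

\begin{definition}
Let $m=n-2$ and $h_i=x_{i+1}-x_i$. Let $\bD$ be the $n\times m$ matrix whose $j$th column has the entries $h_j^{-1},\,-h_j^{-1}-h_{j+1}^{-1},\,h_{j+1}^{-1}$ in rows $j,j+1,j+2$ and zeros elsewhere. Put $\bM=\bD\trans\bP\bD$ and $\bT=\bD\trans\bD$. For a matrix $\bA$ of order $m$, let $\widehat\bA$ be obtained by deleting its last row and first column. For a vector $\bv$, let $\widehat\bv$ be obtained by deleting its first entry.
\end{definition}

The data are convex exactly when $\bD\trans\by\ge0$, and we call $S^-(\bD\trans\by)$ their number of inflections. The function $t\mapsto\sum_i(\bD)_{ij}(x_i-t)_+$ is the hat function with peak $1$ at $x_{j+1}$. Because $(|x|^3/12)''''=\delta_0$, the matrix $\bM$ is the Gram matrix of these hat functions.

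The smoothing spline is a natural cubic spline, so $f''$ is continuous, piecewise linear, and zero outside $(x_1,x_n)$. With $\balpha=(f''(x_2),\ldots,f''(x_{n-1}))\trans$, it satisfies Reinsch's equations \cite{Rei67,GS94}
\begin{equation}\label{eq:reinsch}
(\bM+\rho\bT)\balpha=\bD\trans\by,\qquad
\rho f''(x)=\sum_{i=1}^n(x-x_i)_+\bigl(y_i-f(x_i)\bigr).
\end{equation}

\begin{lemma}\label{lem:That}
The matrix $\widehat\bT$ is invertible, $-\widehat\bT^{-1}\ge0$, and $\bT^{-1}\be_m>0$.
\end{lemma}

\begin{proof}
The matrix $|\bD|$ of absolute values is a product of two nonnegative bidiagonal matrices. Hence $\bR\bT\bR=|\bD|\trans|\bD|$ is totally nonnegative, and so is its submatrix $\bR(-\widehat\bT)\bR$.

Expand the determinant of this submatrix by the Cauchy--Binet formula. All terms are nonnegative. In rows $3,\ldots,n-1$ of $|\bD|$, the first $m-1$ columns form a triangular matrix with positive diagonal. The last $m-1$ columns form a symmetric, irreducibly diagonally dominant matrix with positive diagonal. The corresponding term is positive, so $\det(-\widehat\bT)>0$.

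By Proposition~\ref{prop:tn}, both $-\widehat\bT^{-1}$ and $\bT^{-1}=[g_{ij}]$ are totally nonnegative. Finally, $g_{1m}=\det(-\widehat\bT)/\det\bT>0$, $g_{mm}>0$, and $g_{1i}g_{im}\ge g_{1m}g_{ii}>0$ for $1<i<m$.
\end{proof}

The matrix $\widehat\bM$ is nonnegative and triangular with positive diagonal. Thus $\bN=-\widehat\bT^{-1}\widehat\bM$ is nonnegative and invertible, and we define
\[
\rho_*=r(\bN)>0 .
\]
Dilating the knots by $t$ multiplies both $\bO$ and $\rho_*$ by $t^3$, so $\df(\rho_*)$ does not depend on the scale.

\begin{theorem}\label{thm:threshold}
For $\rho>0$, the following statements are equivalent.
\begin{enumerate}
\item $\rho\ge\rho_*$.
\item The matrix $(\bM+\rho\bT)^{-1}$ is totally nonnegative.
\item For all data $\by$, the function $f''$ has at most $S^-(\bD\trans\by)$ sign changes.
\item The parameter $\rho$ preserves convexity.
\item The smoothing spline for the data $(0,\ldots,0,1)\trans$ is convex.
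\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:penta} applies to $\bM+\rho\bT$. Let $\bz=(\bM+\rho\bT)^{-1}\be_m$. For the data in (5) we have $\balpha=\bz/h_{n-1}$, so (5) says that $\bz\ge0$. By \eqref{eq:reinsch} and Proposition~\ref{prop:tn}, (2) implies (3) and (4). Each of these implies (5), because $z_m>0$.

Let $\mathbf m$ and $\mathbf t$ be the first columns of $\bM$ and $\bT$ without their last entries. The first $m-1$ rows of $(\bM+\rho\bT)\bz=\be_m$ give
\begin{equation}\label{eq:shift}
(\rho\bI-\bN)\widehat\bz=z_1\mathbf b,\qquad \mathbf b=-\widehat\bT^{-1}(\mathbf m+\rho\mathbf t).
\end{equation}
For $\bv=\bT^{-1}\be_m$, the same rows of $\bT\bv=\be_m$ give $-\widehat\bT^{-1}\mathbf t=\widehat\bv/v_1$. Hence $\mathbf b>0$ by Lemma~\ref{lem:That}.

If (5) holds, then $\widehat\bz>0$ by Lemma~\ref{lem:penta}(1), and \eqref{eq:shift} gives $\rho_*\le\rho$ by Proposition~\ref{prop:pf}. Conversely, if $\rho>\rho_*$, then $\widehat\bz$ is $z_1$ times a positive vector. Since $z_m>0$, we get $\bz>0$, and (2) follows from Lemma~\ref{lem:penta}(2). By continuity, (2) also holds at $\rho=\rho_*$.
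\end{proof}

\begin{corollary}\label{cor:F}
Let $F$ be the smoothing spline for the data $(0,\ldots,0,1)\trans$ at $\rho=\rho_*$. Then $F$ is convex, $F(x_1)=0$, and
\begin{equation}\label{eq:F}
\rho_*F''(x)=-\sum_{i=1}^n(x-x_i)_+F(x_i)\qquad(x\le x_n).
\end{equation}
There is $c\in(x_1,x_n)$ such that $F<0$ on $(x_1,c)$ and $F>0$ on $(c,x_n]$.
\end{corollary}

\begin{proof}
Equation \eqref{eq:F} is a case of \eqref{eq:reinsch}. If $z_1>0$, then \eqref{eq:shift} would give $\rho_*<\rho$. Hence $F''(x_2)=0<F''(x_3)$, and \eqref{eq:F} yields $F(x_1)=0>F(x_2)$. Also $F(x_n)>0$, as it is a diagonal entry of the positive definite smoother matrix. Convexity gives the rest.
\end{proof}

\begin{example}
For the knots $1,2,3,4$ we have $\widehat\bM=1/6$ and $\widehat\bT=-4$, so $\rho_*=1/24$. Here $\lambda_1=5/12$, $\lambda_2=1/20$, and $\df(\rho_*)=38/11$.
\end{example}

\section{Main Theorem}

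We cut the knots into two groups and treat each group on a half-line. For $c\in\mathbb R$ and $\rho>0$, put
\[
\nu_\pm=\frac1\rho\sum_{i:\ \pm(x_i-c)>0}\delta_{|x_i-c|}.
\]

\begin{lemma}\label{lem:split}
For every $c$ and $\rho$, we have $0\le\df(\rho)-\tau(\cA_{\nu_+})-\tau(\cA_{\nu_-})\le2$.
\end{lemma}

\begin{proof}
Let $g_x(t)$ equal $(x-t)_+$ for $t>c$ and $(t-x)_+$ for $t<c$, and let $\bG$ be the Gram matrix of $g_{x_1},\ldots,g_{x_n}$ in $L^2(\mathbb R)$. Knots on opposite sides of $c$ give orthogonal functions, so $\tau(\bG/\rho)=\tau(\cA_{\nu_+})+\tau(\cA_{\nu_-})$. Since $g_x(t)-(x-t)_+$ is affine in $x$, we have $\bD\trans\bG\bD=\bM$. The matrices $\bD$ and $\bQ$ have the same range, so $\bQ\bG\bQ=\bO$. Now apply Proposition~\ref{prop:trace}(2).
\end{proof}

\begin{definition}
For $s,z>0$, let
\[
H(s,z)=\int_0^s(s-t)\min(t,z)\,dt=\tfrac16\bigl(s^3-(s-z)_+^3\bigr).
\]
A finitely supported measure $\mu=\sum_jw_j\delta_{s_j}$ on $(0,\infty)$, with $w_j>0$, is \emph{admissible} if the matrix $[H(s_i,s_j)w_j]$ has spectral radius at most $1$.
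\end{definition}

Restrictions of admissible measures are admissible. Exchanging the two arguments of $H$ does not change the definition.

\begin{lemma}\label{lem:adm}
Let $\rho=\rho_*$ and take $c$ from Corollary~\ref{cor:F}. Let $\nu$ be either of $\nu_\pm$, let $\ell$ be the largest point of its support, and put $\chi(s)=1-s/\ell$. Then $\chi^2\nu$ is admissible.
\end{lemma}

\begin{proof}
The Dirichlet Green function of $-d^2/dt^2$ on $[0,\ell]$ is $E(t,z)=\min(t,z)\chi(\max(t,z))$. For $t\le s$ we have $\chi(\max(t,z))\ge\chi(s)\chi(z)$, and hence
\begin{equation}\label{eq:EH}
\int_0^s(s-t)E(t,z)\,dt\ge\chi(s)\chi(z)H(s,z).
\end{equation}

For $\nu_+$, let $u(s)=F(c+s)$. Then $u''''=-u\nu$ on $(0,\ell)$ and $u''\ge0$ at both ends, so $u''(t)\ge\int E(t,z)u(z)\,d\nu(z)$. Since $u(0)=0\le u'(0)$, two integrations and \eqref{eq:EH} give
\[
u(s)\ge\chi(s)\int H(s,z)\chi(z)u(z)\,d\nu(z).
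\]
For $\nu_-$, let $u(s)=-F(c-s)$. Then $u(0)=u(\ell)=0$, and \eqref{eq:F} gives $-u''(t)=\int(z-t)_+u(z)\,d\nu(z)$. Integrating against $E(t,s)$ and using \eqref{eq:EH}, we obtain the same inequality with $H(z,s)$ in place of $H(s,z)$.

In both cases $u/\chi$ is positive on $(0,\ell)$. Apply Proposition~\ref{prop:pf} to its values at the atoms of $\chi^2\nu$.
\end{proof}

Admissibility is a condition on a nonsymmetric matrix. The next two lemmas extract from it a bound on the norm of the symmetric operator $\cA_\mu$ and a bound on its determinant. The first uses geometric symmetrization, an idea that goes back to Kingman \cite{Kin61}.

\begin{lemma}\label{lem:norm}
If $\mu$ is admissible, then $\|\cA_\mu\|\le2$, and $\mu([s,\infty))\le6s^{-3}$ for all $s>0$.
\end{lemma}

\begin{proof}
For $s\le z$, direct expansion gives
\[
4H(s,z)H(z,s)-G(s,z)^2=\tfrac1{12}s^4(z-s)^2\ge0 .
\]
Let $\bB=[b_{ij}]=[\sqrt{w_iw_j}\,H(s_i,s_j)]$, and choose positive vectors with $\bB\mathbf p\le\mathbf p$ and $\bB\trans\mathbf q\le\mathbf q$. By the Cauchy--Schwarz inequality,
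\[
\sum_j\sqrt{w_iw_j}\,G(s_i,s_j)\sqrt{p_jq_j}\le2\sum_j\sqrt{b_{ij}p_j}\sqrt{b_{ji}q_j}\le2\sqrt{p_iq_i}.
\]
Thus $\|\cA_\mu\|\le2$. For the second claim, note that $\mu([s,\infty))G(s,s)^2\le\langle k_s,\cA_\mu k_s\rangle\le2G(s,s)$ and $G(s,s)=s^3/3$.
\end{proof}

For the determinant, we identify it with a Wronskian in the manner of Jost and Pais \cite{JP51}, and then integrate a Riccati inequality, as in nonoscillation theory \cite{Hil48}.

\begin{lemma}\label{lem:det}
If $\mu$ is admissible and supported in $[a,b]\subset(0,\infty)$, then
\[
\log\det(I+\cA_\mu)\le(\sqrt5-2)\log(b/a)+7 .
\]
\end{lemma}

\begin{proof}
By multiplying $\mu$ by a factor that increases to $1$, we may assume that $[H(s_i,s_j)w_j]$ has spectral radius less than $1$. Let $V(x,z)=(x-z)_+^3/6$, and let $u_1,u_2$ solve the Volterra equations
\[
u_j(x)=x^{j+1}-\int V(x,z)u_j(z)\,d\mu(z).
\]
They are $C^2$ piecewise cubics with $u_j''''=-u_j\mu$. Put $\omega=u_1u_2'-u_1'u_2$, which equals $x^4$ on $[0,a]$.

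\smallskip\noindent\textit{Signs.}
Since $V(x,z)=x^3/6-H(x,z)$, we have $u_2(x)=Cx^3+\int H(x,z)u_2(z)\,d\mu(z)$ for a constant $C$. By Proposition~\ref{prop:pf}, the values of $u_2$ at the atoms are $C$ times positive numbers. At the first atom, $u_2(x)=x^3$, so $C>0$. As $H$ increases in its first argument, $u_2>0$ and $u_2'>0$ on $(0,\infty)$.

Every nonzero combination $u$ of $u_1$ and $u_2$ satisfies, for $x>0$,
\[
u'(x)u''(x)-u(x)u'''(x^-)=\int_0^xu''(t)^2\,dt+\int_{(0,x)}u^2\,d\mu>0 .
\]
Taking $u=u_1(x)u_2-u_2(x)u_1$ gives $\omega(x)\omega'(x)>0$. Hence $\omega>0$ and $\omega'>0$ on $(0,\infty)$.

\smallskip\noindent\textit{Growth of the Wronskian.}
The functions $u_1u_2'''-u_1'''u_2$ and $u_1'u_2''-u_1''u_2'$ have the same distributional derivative and agree near $0$. Their sum is $\omega''$, so each equals $\omega''/2$. Expanding the vanishing Wronskian of $u_1,u_2,u_2$ now gives
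\[
\omega u_2''-\omega'u_2'+\tfrac12\omega''u_2=0 .
\]
Put $p=x\omega'/\omega$, $q=xu_2'/u_2$ and $W=p+2q$. The last identity yields
\begin{align*}
xW'&=p+2q+2pq-p^2-2q^2\\
&=\tfrac12\bigl(5-(p-2)^2\bigr)-\tfrac12(2q-p-1)^2\ \le\ \sqrt5\,\bigl(\sqrt5+2-p\bigr).
\end{align*}
Since $W(a)=10$ and $W(b)>0$, we obtain
\begin{equation}\label{eq:omega}
\log\frac{\omega(b)}{b^4}=\int_a^b(p-4)\frac{dx}x\le(\sqrt5-2)\log\frac ba+2\sqrt5 .
\end{equation}

\smallskip\noindent\textit{The determinant.}
Let $P$ project onto the orthogonal complement of $k_b$ and $\mathbf 1_{(0,b)}$. For $z\le b$, the function $x\mapsto\langle k_x,Pk_z\rangle$ on $[0,b]$ vanishes together with its derivative at $0$ and at $b$. Its second derivative differs from $(x-z)_+$ by an affine function. Therefore
\[
\langle k_x,Pk_z\rangle=V(x,z)-(x^2,x^3)\,\mathbf C^{-1}\bv(z),\qquad
\mathbf C=\begin{bmatrix}b^2&b^3\\2b&3b^2\end{bmatrix},\quad
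\bv(z)=\begin{bmatrix}V(b,z)\\ \partial_xV(b,z)\end{bmatrix}.
\]
The matrix $\bI+[V(s_i,s_j)w_j]$ is unit triangular. Its inverse carries the values of $x^2,x^3$ at the atoms to those of $u_1,u_2$. The formula for the determinant of a rank-two update gives
\[
\det(I+P\cA_\mu P)=\frac{\det\bigl(\mathbf C-\int\bv(z)\,(u_1(z),u_2(z))\,d\mu(z)\bigr)}{\det\mathbf C}=\frac{\omega(b)}{b^4}.
\]
By Proposition~\ref{prop:trace}(2) and Lemma~\ref{lem:norm}, $\det(I+\cA_\mu)\le9\det(I+P\cA_\mu P)$. The claim follows from \eqref{eq:omega}, because $2\sqrt5+\log9<7$.
\end{proof}

We now combine the two bounds by a tangent-line argument of Berezin type \cite{Ber72}.

\begin{proposition}\label{prop:core}
If $\mu$ is admissible and supported in $[a,b]\subset(0,\infty)$, then $\tau(\cA_\mu)\le\gamma\log(b/a)+6$.
\end{proposition}

\begin{proof}
Let
\[
\varphi(x)=\frac x{1+x}-\frac35\log(1+x),\qquad h(x)=\varphi(x)-x\varphi'(x).
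\]
Since $\varphi''(x)=(3x-7)/\bigl(5(1+x)^3\bigr)$, the function $\varphi$ is concave on $[0,2]$. On this interval $0\le h(x)\le x^2/(1+x)^2\le\min(x,\frac12)$. The coefficient $3/5$ is chosen so that, by Lemma~\ref{lem:mellin}(3),
\[
\cI[x\varphi'(x)]=0,\qquad\cI[h]=\cI[\varphi]=\gamma-\tfrac35(\sqrt5-2).
\]

Let $t_j$ be the positive eigenvalues of $\cA_\mu$, with orthonormal eigenvectors $g_j$. By Lemma~\ref{lem:norm}, $t_j\le2$, so $\varphi(t_j)\le h(x)+t_j\varphi'(x)$ for every $x$ in the spectrum of $\cY$. The spectral theorem gives
\[
\sum_j\varphi(t_j)\le\sum_j\langle g_j,h(\cY)g_j\rangle+\tr\bigl(\cA_\mu\varphi'(\cY)\bigr).
\]
The last term equals $\int\langle k_s,\varphi'(\cY)k_s\rangle\,d\mu(s)$, which is zero by Lemma~\ref{lem:mellin}(1). Each $g_j$ is affine on $(0,a)$ and vanishes beyond $b$. Thus all the $g_j$ lie in the orthogonal sum of $L^2(a,b)$ and a two-dimensional space. Since $0\le h\le\frac12$, Lemma~\ref{lem:mellin}(2) gives
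\[
\tau(\cA_\mu)-\tfrac35\log\det(I+\cA_\mu)=\sum_j\varphi(t_j)\le\Bigl(\gamma-\tfrac35(\sqrt5-2)\Bigr)\log\frac ba+1 .
\]
Adding $3/5$ times the inequality of Lemma~\ref{lem:det} completes the proof.
\end{proof}

To show sharpness, we need a sufficient condition for the preservation of convexity.

\begin{lemma}\label{lem:suff}
Let $\nu=\rho^{-1}\sum_i\delta_{x_i}$ and
\[
K(t,z)=\frac{\nu\bigl((-\infty,\min(t,z))\bigr)\,\nu\bigl((\max(t,z),\infty)\bigr)}{\nu(\mathbb R)} .
\]
Suppose that a positive continuous function $p$ on $[x_1,x_n]$ satisfies
\begin{equation}\label{eq:super}
\int_{x_1}^x(x-t)\int_{x_1}^{x_n}K(t,z)p(z)\,dz\,dt\le p(x)\qquad(x_1\le x\le x_n).
\end{equation}
Then $\rho\ge\rho_*$.
\end{lemma}

\begin{proof}
Take $F$ from Corollary~\ref{cor:F}, and let $F_0(x)=F(x)-F'(x_1)(x-x_1)$. Then $F_0$ and $F_0'$ are nonnegative on $[x_1,x_n]$ and positive at $x_n$. Let $\overline F_0>0$ be the mean of $F_0$ over the knots. If $t$ is not a knot, then
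\[
\int_{z<t}\bigl(\overline F_0-F_0(z)\bigr)d\nu(z)
=\frac1{\nu(\mathbb R)}\iint_{z<t<z'}\bigl(F_0(z')-F_0(z)\bigr)d\nu(z)\,d\nu(z')
=\int K(t,z)F_0'(z)\,dz .
\]
Let $g(x)\ge0$ be the integral of this function over $t\in(x_1,x)$. By \eqref{eq:F},
\[
e(x):=\frac{\rho_*}\rho F''(x)-g(x)=\int(x-z)_+L(z)\,d\nu(z),\qquad L=F_0-F-\overline F_0 .
\]
The function $L$ is affine and $L(x_1)<0$. Hence $e\le0$ as long as $L\le0$, and $e$ is convex afterwards. Since $e(x_n)=-g(x_n)\le0$, we have $e\le0$ on all of $[x_1,x_n]$.

Let $C=\max(F_0'/p)>0$. Integrating $e\le0$ and using \eqref{eq:super} gives $(\rho_*/\rho)F_0'\le Cp$. Hence $\rho_*\le\rho$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $n\ge4$. Then the following statements hold.
\begin{enumerate}
\item For all knots $x_1<\cdots<x_n$ and every $\rho$ that preserves convexity,
\[
\df(\rho)\le\frac4{15\sqrt5}\log n+50 .
\]
\item Let $J=\lfloor n/2\rfloor+1$. Take the knots $\pm\bigl((J/j)^{1/3}-1\bigr)$, $j=1,\ldots,J-1$, together with $0$ if $n$ is odd. Then $\rho=3J$ preserves convexity, and
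\[
\df(\rho)\ge\frac4{15\sqrt5}\log n-5 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Note that $4/(15\sqrt5)=2\gamma/3$.

\smallskip\noindent\textit{Statement (1).}
By Theorem~\ref{thm:threshold} and the monotonicity of $\df$, we may take $\rho=\rho_*$. After a dilation, $\rho_*=1$. Let $\nu$, $\ell$ and $\chi$ be as in Lemma~\ref{lem:adm}, so that $\nu$ consists of at most $n$ unit masses.

Let $\mu$ be the restriction of $\chi^2\nu$ to $\{s:n^{-1/3}\le s\le\ell/2\}$. Its atoms have mass at least $1/4$, so they satisfy $s^3\le24$ by Lemma~\ref{lem:norm}. Thus $\mu$ is supported in $[n^{-1/3},3]$, and Proposition~\ref{prop:core} gives
\[
\tau(\cA_\mu)\le\frac\gamma3\log n+\gamma\log3+6 .
\]

Next we bound the contribution of $\nu-\mu$. Let $P$ project onto the orthogonal complement of $k_\ell$. For $s\le\ell$,
\[
\|Pk_s\|^2=G(s,s)-\frac{G(s,\ell)^2}{G(\ell,\ell)}=\frac{s^3\chi(s)^2}{12}\Bigl(4-\frac s\ell\Bigr)\le\frac{s^3\chi(s)^2}3 .
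\]
On $\{s\ge n^{-1/3}\}$ we have $0\le\nu-\mu\le(2s/\ell)\nu$. The tail bound of Lemma~\ref{lem:norm}, applied to $\chi^2\nu$, now gives
\[
\|P(\cA_\nu-\cA_\mu)P\|_1=\int\|Pk_s\|^2\,d(\nu-\mu)
\le\frac13+\frac2{3\ell}\int s^4\chi^2\,d\nu
\le\frac13+\frac2{3\ell}\int_0^\ell4s^3\cdot\frac6{s^3}\,ds=\frac{49}3 .
\]
By Proposition~\ref{prop:trace},
\[
\tau(\cA_\nu)\le1+\tau(P\cA_\nu P)\le1+\frac{49}3+\tau(\cA_\mu)\le\frac\gamma3\log n+24 .
\]
This holds for both $\nu_+$ and $\nu_-$, and Lemma~\ref{lem:split} gives the claim.

\smallskip\noindent\textit{Statement (2).}
We first verify the condition of Lemma~\ref{lem:suff}. Put $E(s)=\frac13(1+s)^{-3}$. For $s>0$, both $\nu((s,\infty))$ and $\nu((-\infty,-s))$ are at most $E(s)$. Also $\nu(\mathbb R)=n/(3J)\ge1/3$. Hence
\[
K(t,z)\le E\bigl(\max(|t|,|z|)\bigr)\quad(tz>0),\qquad
K(t,z)\le3E(|t|)E(|z|)\quad(tz<0).
\]
Let $\theta_\pm=(1\pm\sqrt5)/2$, and define $p(\pm s)=(1+s)^{\theta_\pm}$ for $s\ge0$. Take $t=\pm s\ne0$ and $\theta=\theta_\pm$. The exponent on the opposite side is $1-\theta$, and $\theta(\theta-1)=(\theta+1)(2-\theta)=1$. Therefore
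\begin{align*}
\int K(t,z)p(z)\,dz
&\le E(s)\frac{(1+s)^{\theta+1}-1}{\theta+1}+\frac{(1+s)^{\theta-2}}{3(2-\theta)}+\frac{E(s)}{\theta+1}\\
&=(1+s)^{\theta-2}=p''(t).
\end{align*}
The function $p$ is positive and increasing, and $p'$ jumps upward at $0$. Two integrations give \eqref{eq:super}, so $\rho=3J$ preserves convexity.

It remains to bound the degrees of freedom. Apply Lemma~\ref{lem:split} with $c=0$, so that $\nu_+=\nu_-$. Let $s_j=(J/j)^{1/3}$ and $\mu=(3J)^{-1}\sum_{j<J}\delta_{s_j}$, the translate of $\nu_+$ by $1$. Projecting out the affine functions on $(0,1)$ turns each $k_{s_j}$ into a translate of $k_{s_j-1}$. Hence $\tau(\cA_{\nu_+})\ge\tau(\cA_\mu)-2$.

Let $\mu_0$ be the measure $s^{-4}ds$ on $[1,J^{1/3}]$. It gives mass $1/(3J)$ to each interval $[s_{j+1},s_j]$. Since $\|\partial_s(k_s\otimes k_s)\|_1\le2\|k_s\|\,\|\mathbf 1_{(0,s)}\|=2s^2/\sqrt3$, moving this mass to $s_j$ shows that
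\[
\|\cA_\mu-\cA_{\mu_0}\|_1\le\frac1{3J}\int_1^{J^{1/3}}\frac{2s^2}{\sqrt3}\,ds<\frac17 .
\]
Let $\Pi$ project onto $L^2(1,J^{1/3})$. The operator $\cA_{\mu_0}=\cK^*\Pi\cK$ has the same nonzero eigenvalues as $\Pi\cY\Pi$. Apply Jensen's inequality for the concave function $x/(1+x)$ to each member of an orthonormal eigenbasis of $\Pi\cY\Pi$ in $L^2(1,J^{1/3})$. With Lemma~\ref{lem:mellin}, this gives
\[
\tau(\cA_{\mu_0})\ge\tr\bigl(\Pi\cY(I+\cY)^{-1}\Pi\bigr)=\frac\gamma3\log J .
\]
Finally, $J\ge n/2$, so $\df(\rho)\ge\frac{2\gamma}3\log J-4-\frac27\ge\frac{2\gamma}3\log n-5$.
\end{proof}

\begin{remark}
The constant is the product of three factors. There are two sides of the cut. On each side, $n$ unit masses can follow the density $s^{-4}$ over a range of logarithmic length $\frac13\log n+O(1)$. Each unit of that length carries $\gamma$ degrees of freedom. We have not optimized the additive constants $5$ and $50$.
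\end{remark}

\section{Parity and the Threshold for Equally Spaced Knots}

We now return to the setting of \cite{HLTY26}. There the eigenvector for $\lambda_1$ is even and the eigenvector for $\lambda_2$ is odd, and it is the odd one that locates the threshold. Let $\kappa=3.9266\ldots$ be the smallest positive root of $\tan\kappa=\tanh\kappa$.

\begin{theorem}\label{thm:equal}
For the knots $x_i=i$, as $n\to\infty$,
\[
\frac{\rho_*}{n^4}\to\frac1{4\kappa^4},\qquad
\frac{\rho_*}{\lambda_2}\to4,\qquad
\df(\rho_*)\to1+\frac\kappa2\coth\kappa=2.9648\ldots
\]
\end{theorem}

\begin{proof}
Rescale the knots to $x_i=(i-1)/(n-1)$, so that the first claim becomes $\rho_*/n\to1/(4\kappa^4)$. Let $\nu_n=n^{-1}\sum_i\delta_{x_i}$, and let $\nu_\infty$ be Lebesgue measure on $[0,1]$. For $n\le\infty$ and $g\in C[0,1]$, define
\[
(\cN_ng)(x)=-\int(x-z)_+u(z)\,d\nu_n(z),
\]
where $u$ is determined by $u''=g$, $u(0)=0$ and $\int(1-z)u(z)\,d\nu_n(z)=0$.

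Let $n$ be finite. By Corollary~\ref{cor:F}, $\cN_nF''=(\rho_*/n)F''$. Conversely, suppose that $\cN_ng=\theta g$ with $\theta\ne0$ and $g\neq0$. Then $g$ is piecewise linear and vanishes at $x_1$, $x_2$ and $x_n$. Its vector $\bz$ of values at the interior knots satisfies $n\theta(\bD\bz)_i=-u(x_i)$ for $i<n$. Applying the first $m-1$ rows of $\bD\trans$ gives $\bN\widehat\bz=n\theta\,\widehat\bz$, so $|\theta|\le\rho_*/n$. Hence $\rho_*/n$ is both an eigenvalue and the spectral radius of $\cN_n$.

For $\|g\|_\infty\le1$, the integrands above are uniformly Lipschitz, so $\cN_n\to\cN_\infty$ in operator norm. The spectrum is continuous at a compact operator. Thus $\rho_*/n$ tends to the largest nonnegative point of the spectrum of $\cN_\infty$. A number $1/(4t^4)$ with $t>0$ is an eigenvalue of $\cN_\infty$ exactly when
\[
g''''+4t^4g=0,\qquad g(0)=g'(0)=g''(0)=g(1)=0
\]
has a nonzero solution. The conditions at $0$ force $g$ to be a multiple of $\sin tx\cosh tx-\cos tx\sinh tx$. The condition at $1$ is then $\tan t=\tanh t$, which proves the first claim.

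By the proof of Lemma~\ref{lem:split} with $c=0$, the numbers $\lambda_k/n$ are the positive eigenvalues of $\int\widetilde k_x\otimes\widetilde k_x\,d\nu_n(x)$. Here $\widetilde k_x$ is $k_x$ minus its least-squares affine fit in $x$ under $\nu_n$. Since $x\mapsto k_x$ is Lipschitz on $[0,1]$, these operators converge in trace norm to the corresponding operator for $\nu_\infty$. Its positive eigenvalues are the numbers $\beta_k^{-4}$ for the free beam
\[
u''''=\beta^4u,\qquad u''=u'''=0\ \text{ at $0$ and $1$}.
\]
That is, $\beta_1<\beta_2<\cdots$ are the positive roots of $\cos\beta\cosh\beta=1$ (compare \cite{Spe85}). This equation is equivalent to $\tan(\beta/2)=\pm\tanh(\beta/2)$. The first root has the minus sign and the second has the plus sign. Hence $\beta_2=2\kappa$ and $\rho_*/\lambda_2\to(2\kappa)^4/(4\kappa^4)=4$.

Finally, Proposition~\ref{prop:trace}(1) gives $\df(\rho_*)\to2+\sum_k4\kappa^4/(\beta_k^4+4\kappa^4)$. The Hadamard factorization $6(1-\cos\beta\cosh\beta)/\beta^4=\prod_k(1-\beta^4/\beta_k^4)$, taken at $\beta=(1+i)t$, reads
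\[
\prod_k\Bigl(1+\frac{4t^4}{\beta_k^4}\Bigr)=\frac{3(\cosh2t+\cos2t-2)}{4t^4}.
\]
Applying $\frac t4\frac d{dt}\log$ at $t=\kappa$ shows that the limit equals
\[
1+\frac\kappa2\cdot\frac{\sinh2\kappa-\sin2\kappa}{\cosh2\kappa+\cos2\kappa-2}.
\]
With $v=\tan\kappa=\tanh\kappa$, the last numerator is $4v^3/(1-v^4)$ and the denominator is $4v^4/(1-v^4)$. Their quotient is $\coth\kappa$.
\end{proof}

\begin{remark}
The smoother multiplies the $k$th nonlinear Demmler--Reinsch component by $\lambda_k/(\lambda_k+\rho)$. On a long equally spaced grid, convexity is therefore preserved only until about one fifth of the first odd component is retained. Since the limit in Theorem~\ref{thm:equal} is less than $3$, the following holds for all large $n$: every cubic smoothing spline on equally spaced knots with at least three degrees of freedom sends the convex data $(0,\ldots,0,1)\trans$ to a curve that is not convex.
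\end{remark}

\begin{thebibliography}{99}

\bibitem{Ber72} F.~A. Berezin, Covariant and contravariant symbols of operators, \emph{Math. USSR Izv.} 6 (1972) 1117--1151.

\bibitem{CS16} A.~Cabada, L.~Saavedra, The eigenvalue characterization for the constant sign Green's functions of $(k,n-k)$ problems, \emph{Bound. Value Probl.} 2016, Article 44.

\bibitem{DR75} A.~Demmler, C.~Reinsch, Oscillation matrices with spline smoothing, \emph{Numer. Math.} 24 (1975) 375--382.

\bibitem{EA88} T.~Elfving, L.-E. Andersson, An algorithm for computing constrained smoothing spline functions, \emph{Numer. Math.} 52 (1988) 583--595.

\bibitem{FJ11} S.~M. Fallat, C.~R. Johnson, \emph{Totally Nonnegative Matrices}, Princeton University Press, 2011.

\bibitem{GK02} F.~R. Gantmacher, M.~G. Krein, \emph{Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems}, revised ed., AMS Chelsea, 2002.

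\bibitem{GS94} P.~J. Green, B.~W. Silverman, \emph{Nonparametric Regression and Generalized Linear Models}, Chapman \& Hall, 1994.

\bibitem{Hil48} E.~Hille, Non-oscillation theorems, \emph{Trans. Amer. Math. Soc.} 64 (1948) 234--252.

\bibitem{HJ13} R.~A. Horn, C.~R. Johnson, \emph{Matrix Analysis}, 2nd ed., Cambridge University Press, 2013.

\bibitem{HLTY26} S.-H. Huang, J.~C.-H. Lin, S.~Tzeng, T.-L. Yuan, Sturm--Liouville-type parity and oscillation of a cubic spline eigenbasis, arXiv:2608.29781, 2026.

\bibitem{JP51} R.~Jost, A.~Pais, On the scattering of a particle by a static potential, \emph{Phys. Rev.} 82 (1951) 840--851.

\bibitem{KS02} B.~Kawohl, G.~Sweers, On `anti'-eigenvalues for elliptic systems and a question of McKenna and Walter, \emph{Indiana Univ. Math. J.} 51 (2002) 1023--1040.

\bibitem{Kin61} J.~F.~C. Kingman, A convexity property of positive matrices, \emph{Quart. J. Math.} 12 (1961) 283--284.

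\bibitem{LN58} W.~Leighton, Z.~Nehari, On the oscillation of solutions of self-adjoint linear differential equations of the fourth order, \emph{Trans. Amer. Math. Soc.} 89 (1958) 325--377.

\bibitem{MT99} E.~Mammen, C.~Thomas-Agnan, Smoothing splines and shape restrictions, \emph{Scand. J. Statist.} 26 (1999) 239--252.

\bibitem{Rei67} C.~H. Reinsch, Smoothing by spline functions, \emph{Numer. Math.} 10 (1967) 177--183.

\bibitem{Sch80} J.~Schr\"oder, \emph{Operator Inequalities}, Academic Press, 1980.

\bibitem{Sim05} B.~Simon, \emph{Trace Ideals and Their Applications}, 2nd ed., American Mathematical Society, 2005.

\bibitem{Spe85} P.~Speckman, Spline smoothing and optimal rates of convergence in nonparametric regression models, \emph{Ann. Statist.} 13 (1985) 970--983.

\end{thebibliography}

\end{document}
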